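# Two converses to the super-universal Cauchy law

Claude

*Autonomous unpublished manuscript*

**Abstract.** On the real axis, the Stieltjes transform of a stationary ergodic spectrum follows a Cauchy law that depends only on the density of points. We ask which other linear statistics $\sum_i f(\lambda_i)$ are blind to correlations, and give two answers.

The first holds for any measurable real $f$. The symmetrically summed statistic has the same law for all stationary ergodic processes of unit density on the line if and only if $\pm f$ is the Stieltjes transform of a finite positive singular measure. The law is then Cauchy. In higher dimension only $f=0$ has this property. If one tests only mixing processes there are further solutions, which we classify, and their law is again Cauchy.

The second uses Coulomb gases alone. It holds for a class of $f$ containing all real rational functions that vanish at infinity and whose real poles are simple. The same conclusion follows if two values of $\beta\in[0,\infty)$ give the same law at every density, or if one $\beta>0$ gives a Cauchy law at every density. When the two values are $0$ and $2$, $f$ only needs to be analytic and zero at infinity.

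## 1. Introduction

Most spectral observables distinguish easily between independent levels, random matrix eigenvalues and a periodic array. The Stieltjes transform on the real axis,
$$
g(x)=\sum_i\frac1{x-\lambda_i},
$$
does not. In all three cases the symmetric sum is a Cauchy variable of half-width $\pi\rho$, where $\rho$ is the density. For the Gaussian ensembles this goes back to Mello [1] and to Fyodorov and collaborators [2]. Aizenman and Warzel [3] proved it for a wide class of stationary processes, and Najnudel and Nikeghbali [4] recently returned to the stationary setting, including non-ergodic processes. Bouchaud and Potters [5] recovered the law from a Coulomb gas with arbitrary $\beta$ and confining potential, and called it *super-universal*.

These works start from the Stieltjes transform and derive its law. Here we go in the other direction. Which linear statistics are super-universal, and can any law other than Cauchy's occur? We have not found this question in the literature. The closest result we know is Letac's theorem [6] that the functions mapping every Cauchy law to a Cauchy law are, up to sign, Herglotz functions with singular measure. That theorem concerns a single variable, and the Cauchy law is part of its hypothesis.

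In the first part we classify super-universal statistics with no regularity assumption, in any dimension and with vector values allowed (Theorem 1). On the line they are, up to a constant factor, the averages $\int g(x)\,\mu(dx)$ with $\mu$ finite, positive and singular.

The proof tests $f$ on clustered processes, which do not resemble spectra. One might therefore expect many more statistics to be independent of $\beta$. The second part shows that this is not so when the singularities of $f$ are no worse than simple poles, in a sense made precise there: any two Coulomb gases, compared at all densities, force the same answer (Theorem 2). For the Poisson and GUE processes we allow arbitrary singularities on a compact set (Theorem 3).

## 2. A super-universal linear statistic is a Stieltjes transform

### 2.1 Linear statistics and Boole's identity

We write $\hat u(\xi)=\int e^{-i\xi\cdot x}u(x)\,dx$. Standard facts on Hardy spaces and Herglotz functions are taken from [7].

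All point processes are simple and stationary on $\mathbb R^d$, with finite density. Fix a smooth even function $0\le\chi\le1$, supported in the unit ball and equal to $1$ near the origin. For a Borel function $f:\mathbb R^d\to\mathbb R^m$, set
$$
S_R(X)=\sum_{\lambda\in X}\chi_R(\lambda)f(\lambda),\qquad \chi_R=\chi(\cdot/R). \tag{2.1}
$$
Changing $f$ on a null set does not affect the law of $S_R$.

We call $f$ **universal over a class** of unit-density processes if there are constants $b_R$ such that $S_R(X)-b_R$ converges in law, as $R\to\infty$, to the same limit for every $X$ in the class. The $b_R$ may not depend on $X$.

The smallest class we use consists of the **cluster processes** $X_s$. Given distinct $s_1,\dots,s_n\in\mathbb R^d$, take a Poisson process of density $1/n$ and replace each of its points $p$ by $p+s_1,\dots,p+s_n$. The result is mixing and has unit density.

We next describe the candidates. For a finite real singular measure $\mu$ on $\mathbb R$, let
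$$
f_\mu(z)=\int\frac{\mu(dx)}{x-z},\qquad \operatorname{Im}z>0. \tag{2.2}
$$
Its boundary values exist and are real almost everywhere. We also denote them by $f_\mu$, so that formally $\sum_i f_\mu(\lambda_i)=\int g\,d\mu$.

A real function on $\mathbb R^d$ is a **Stieltjes function of direction $e$ and mass $a$** if $e$ is a unit vector and
$$
f(te+y)=f_{\mu_y}(t)\quad\text{for almost all }(t,y)\in\mathbb R\times e^\perp .
$$
Here $(\mu_y)$ is a measurable family of positive singular measures, whose masses $\alpha(y)$ satisfy $a=\int\alpha(y)\,dy<\infty$. For $d=1$ this just means $f=\pm f_\mu$ with $\mu\ge0$.

We need three facts. Let $\mu\ge0$ be finite and singular, $k>0$, and $h=e^{ikf_\mu}-1$. Then
$$
\int|h|^2=2\pi k\,\mu(\mathbb R),\qquad
\hat h=-\mathbf 1_{\{\xi>0\}}\,\widehat{|h|^2},\qquad
\frac{|h|^2\,dx}{k}\xrightarrow[k\to0]{}2\pi\mu\ \text{ weakly}. \tag{2.3}
$$
The first is a form of the Boole–Loomis identity [8], and the third is a variant of a theorem of Poltoratski [9].

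To check them, note that $\Phi=e^{ikf_\mu}$ is holomorphic and bounded by $1$, and that $|h|^2=-(h+\bar h)$ on the axis. Hence $2(1-\operatorname{Re}\Phi)$ is the Poisson integral of $|h|^2$. Evaluating it at $i\eta$ and using $\eta f_\mu(i\eta)\to i\mu(\mathbb R)$ as $\eta\to\infty$ gives the first identity. Thus $h\in H^2$, so $\hat h$ vanishes for $\xi<0$ and the transform of $\bar h$ vanishes for $\xi>0$. This gives the second. For the third, the masses agree, and the Poisson integrals $2(1-\operatorname{Re}\Phi)/k$ tend to $2\operatorname{Im}f_\mu$, which is the Poisson integral of $2\pi\mu$.

Applied line by line, the first two identities hold for any Stieltjes function, with $a$ in place of $\mu(\mathbb R)$ and $\{e\cdot\xi>0\}$ in place of $\{\xi>0\}$.

### 2.2 From clusters to half-spaces

Let $f$ be real-valued and universal over the cluster processes, and let $\widehat P$ be the characteristic function of the limit. Put
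$$
h_k=e^{ikf}-1,\qquad h_k^R=e^{ik\chi_Rf}-1 .
$$

For the Poisson process, $\mathbb E e^{ikS_R}=\exp\int h_k^R$. Taking moduli and using Fatou's lemma, we see that $\int(1-\cos kf)$ is bounded for $k$ near zero. An average over such $k$ gives
$$
\int\min(1,f^2)<\infty. \tag{2.4}
$$
Hence, for every $k$, $h_k^R\to h_k$ in $L^p$ for all $2\le p<\infty$, and $|\widehat P(k)|=\exp(-\frac12\int|h_k|^2)\neq0$.

For $X_s$ the same Poisson formula gives
$$
\mathbb E e^{ikS_R(X_s)}
=\exp\Big(\int h_k^R\Big)\,
\exp\Big(\frac1n\sum_{\substack{J\subset\{1,\dots,n\}\\|J|\ge2}}\int\prod_{j\in J}h_k^R(x+s_j)\,dx\Big).
$$
By universality the second factor tends to $1$. The limit of its exponent therefore lies in $2\pi i\mathbb Z$. This limit is continuous in $k$ and zero at $k=0$, so it vanishes. Induction on $n$ gives
$$
\int h_k(x+s_1)\cdots h_k(x+s_n)\,dx=0\qquad(n\ge2). \tag{2.5}
$$
By continuity, the $s_j$ need not be distinct.

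Fix $k$ and let $\Sigma=\{\hat h_k\ne0\}$. Integrating (2.5) against one Schwartz function in each $s_j$, we get
$$
(\hat h_k\varphi_1)*\cdots*(\hat h_k\varphi_n)(0)=0,\qquad \varphi_j\in C_c^\infty .
$$
The form $v_1*\cdots*v_n(0)$ is continuous on $L^1\cap L^2$. The products $\hat h_k\varphi$ are dense in $(L^1\cap L^2)(\Sigma)$: one truncates to $\{|\hat h_k|>\delta,\ |\xi|<1/\delta\}$ and approximates a bounded multiplier by smooth ones. We may thus take every factor equal to the *nonnegative* function $v=\mathbf 1_\Sigma\, e^{-|\xi|^2}$, and obtain
$$
v^{*n}(0)=0\qquad(n\ge2).
$$

These convolutions are continuous, so $U=\bigcup_{n\ge2}\{v^{*n}>0\}$ is open, closed under addition, and does not contain $0$.

Its convex hull does not contain $0$ either. Indeed, suppose $\sum t_j\xi_j=0$ with $t_j>0$ and $\xi_j\in U$. Moving $\xi_1$ slightly, we can make all the $t_j$ rational. Clearing denominators then puts $0$ in $U$.

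Hence $U\subset\{e\cdot\xi\ge0\}$ for some unit vector $e$. If $\Sigma$ had positive measure in the opposite open half-space, $v*v$ would be positive somewhere in it. We conclude that
$$
\text{for each }k,\ \hat h_k\text{ is supported in a half-space }\{e\cdot\xi\ge0\}. \tag{2.6}
$$

### 2.3 From half-spaces to Cauchy

We now show that (2.4) and (2.6) make $f$ a Stieltjes function. Reading a half-space of frequencies as a form of analyticity is an idea familiar from Helson and Lowdenslager [10].

The direction in (2.6) could depend on $k$. However, $h_{2k}=2h_k+h_k^2$, so a direction that works for $k$ works for $2k$. The sets of admissible directions for $k=2^{-j}$ are therefore nonempty, compact and decreasing. Choose $e$ in their intersection.

For almost every $y\in e^\perp$, all the functions $t\mapsto h_{2^{-j}}(te+y)$ belong to $H^2$. Fix such a $y$. Then $e^{i2^{-j}f}$ extends to a holomorphic function $\Phi_j$ on the upper half-plane, with
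$$
|\Phi_j|\le1,\qquad \Phi_j(i\infty)=1,\qquad \Phi_{j+1}^2=\Phi_j .
$$
A zero of $\Phi_0$ would have order divisible by every power of $2$, so there is none. Write $\Phi_0=e^{iF}$ with $\operatorname{Im}F\ge0$ and $F(i\infty)=0$. The normalization at $i\infty$ gives $\Phi_j=e^{i2^{-j}F}$.

Almost everywhere on the axis, $F-f$ then belongs to $2^{j+1}\pi\mathbb Z$ for every $j$. Hence $F=f$ there. In particular $F$ has real boundary values, so its representing measure $\mu_y$ is singular. Moreover,
$$
1-e^{-\operatorname{Im}F(i\eta)}\le1-\operatorname{Re}\Phi_0(i\eta)\le\frac1{\pi\eta}\int\big(1-\cos f(te+y)\big)\,dt .
$$
Letting $\eta\to\infty$ shows that $F$ has no linear term and that $\pi\mu_y(\mathbb R)\le\int(1-\cos f)\,dt$. Since $F(i\infty)=0$, we have $F=f_{\mu_y}$.

The masses are integrable in $y$ by (2.4). The family is measurable because $F=\lim_j 2^j(\Phi_j-1)/i$ is a limit of Poisson integrals. So $f$ is a Stieltjes function.

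Conversely, Appendix A shows that any Stieltjes function and any stationary process of density $\rho$ satisfy
$$
\lim_{R\to\infty}\mathbb E e^{ikS_R}=\mathbb E e^{-\pi|k|\Lambda},\qquad
\Lambda=\lim_{R\to\infty}\frac1R\sum_{\substack{te+y\in X\\0<t\le R}}\alpha(y). \tag{2.7}
$$
The variable $\Lambda$ has mean $\rho a$ and is invariant under translations along $e$. It equals $\rho a$ if $X$ is mixing, or if $d=1$ and $X$ is ergodic.

### 2.4 Vector statistics and crystals

Suppose that a vector-valued $f$ is universal over the cluster processes. Every linear combination of its components is then a Stieltjes function. Assume that two combinations $f_1,f_2$ are linearly independent. We scale them to have mass $1$. Changing the sign of $f_2$ if necessary, we may assume that their directions $e_1,e_2$ differ.

Let $f_3=f_1+f_2$ have direction $e_3$ and mass $a_3$, and put $H_j=e^{if_j}-1$. Then $H_3-H_1-H_2=H_1H_2$ is integrable, so its Fourier transform is continuous.

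Choose $\omega$ with $e_1\cdot\omega>0>e_2\cdot\omega$ and $e_3\cdot\omega\ne0$. By (2.3), $\widehat H_1+\widehat H_2$ tends to $-2\pi$ at the origin along both $\omega$ and $-\omega$. The two limits of $\widehat H_3$ are $0$ and $-2\pi a_3$. Therefore $a_3=0$, so $f_1+f_2=0$, a contradiction. All components of $f$ are thus proportional to one function.

Finally, let $d\ge2$ and let $f$ be a nonzero Stieltjes function. Take for $X$ a uniformly shifted copy of $L^{1-d}\mathbb Z\times(L\mathbb Z)^{d-1}$, with first axis along $e$. This process is ergodic and has unit density. Here
$$
\Lambda=L^{d-1}\sum_{n\in\mathbb Z^{d-1}}\alpha(y+Ln),\qquad y\text{ uniform on }[0,L]^{d-1}.
$$
As a function of $y$, $\Lambda$ has Fourier coefficients $\hat\alpha(2\pi n/L)$. Since $\hat\alpha$ is continuous and $\hat\alpha(0)>0$, $\Lambda$ is not constant for large $L$. By Jensen's inequality, (2.7) then strictly exceeds its Poisson value for $k\neq0$.

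We have proved the following.

**Theorem 1.** *For a Borel function $f:\mathbb R^d\to\mathbb R^m$, the following are equivalent:*

1. *$f$ is universal over the cluster processes;*
2. *$f$ is universal over all mixing processes of unit density;*
3. *$f=\mathbf v\varphi$ almost everywhere, for a vector $\mathbf v\in\mathbb R^m$ and a Stieltjes function $\varphi$.*

*In that case, for every mixing process of density $\rho$, $S_R$ converges in law to $\pi\rho a\,\mathsf C\,\mathbf v$, where $a$ is the mass of $\varphi$ and $\mathsf C$ is a standard Cauchy variable.*

*For $d=1$, "mixing" may be replaced by "ergodic" throughout. For $d\ge2$, a function universal over all ergodic processes of unit density vanishes almost everywhere.*

Two comments are in order. First, singularity of the measure is essential. Averaging $g$ against the Cantor measure preserves super-universality, but averaging it against a smooth bump function destroys it. Second, there is no genuinely multivariate super-universal law. In particular, the joint law of $g(x)$ and $g(y)$ is not super-universal for $x\neq y$, although that of every positive combination is.

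## 3. Two Coulomb gases are enough

### 3.1 The gases and the test functions

For $0<\beta<\infty$, let $X_\beta$ be the $\mathrm{Sine}_\beta$ process of unit density. It is the bulk limit of the Gaussian and circular Coulomb gases [11–13]. Let $X_0$ be the Poisson process. The gas of density $\rho$ is $\rho^{-1}X_\beta$.

Write $p_n$ for the correlation functions of $X_\beta$, with $p_2$ viewed as a function of the distance. Let $V(L)$ be the variance of the number of points in $[0,L]$. Appendix B gives
$$
p_n\le C_n\prod_{i<j}|x_i-x_j|^\beta,\qquad
\int_0^\delta p_2\ge c\,\delta^{1+\beta}\ \ (\delta\le1),\qquad
V(L)\le C\log(2+L)\ \ (\beta>0). \tag{3.1}
$$
The first two bounds show that the functions $w_\beta=p_2-1$ are distinct for distinct $\beta$.

Throughout this section $f$ is real. Outside some interval $I=[-M,M]$, $M\geq1$, it is smooth and satisfies
$$
f(x)=c_0/x+O(x^{-2}),\qquad f'(x)=O(x^{-2}).
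$$

This makes the sum (2.1) converge. Let $\Delta(x)$ be the signed number of points between $0$ and $x$, minus $\rho x$. For $|x|\ge1$, stationarity and (3.1) give $\|\Delta(x)\|_2\le C|x|^{1/2}$ and $\|\Delta(x)\|_q\le C_q|x|$ for all finite $q$. By Cauchy–Schwarz,
$$
\|\Delta(x)\|_p\le C_p|x|^{1-1/(2p)}\qquad(p\ge2).
$$
Now $(\chi_Rf)'=O(x^{-2})$ uniformly in $R$, and $\int_{I^c}\chi_Rf$ converges because $\chi$ is even. An integration by parts shows that
$$
T=\sum_{\lambda\notin I}\chi_R(\lambda)f(\lambda)
$$
converges in every $L^p$. Its moments are bounded uniformly in $R$ and locally uniformly in $\rho>0$. By Minkowski's inequality, the same bounds hold for $Q=\sum_{\lambda\notin I}(\chi_Rf)^2(\lambda)$.

Let $P_{\beta,\rho}$ be the limiting law of $S_R$, and $\widehat P_{\beta,\rho}(k)$ its characteristic function.

We call $f$ **tame** if
$$
f=f_\nu+u,\qquad u=r+f_0, \tag{3.2}
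$$
where:

- $\nu$ is a finite signed singular measure of compact support, with Jordan decomposition $\nu_+-\nu_-$;
- $r$ is a real rational function with no real poles, vanishing at infinity;
- $f_0$ is real, integrable and compactly supported.

This covers all real linear combinations of values of $g$ on the axis, of real and imaginary parts of values off the axis, and of counting functions of bounded intervals. We assume that $f$ is tame until Section 3.5.

### 3.2 The characteristic function to second order

The statistic usually has no variance. Nevertheless, for small $k>0$ its characteristic function is governed to order $k^2$ by the pair correlation, as we now show.

Averaging the first identity of (2.3) over $k$ gives $|\{|f_{\nu_\pm}|>t\}|\le C/t$. Hence
$$
\int_I|h_k|\le C\epsilon,\qquad \epsilon=k\log(1/k).
$$

Take $R$ large enough that $\chi_R=1$ on $I$. Let $\sigma_j$ be the $j$-th elementary symmetric sum of the numbers $h_k^R(\lambda)$, and let $\Pi=\prod_\lambda(1+h_k^R(\lambda))=e^{ikS_R}$. A prime restricts these quantities to the points in $I$, and a double prime to the points outside. Then
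$$
\begin{aligned}
\Pi-1-\sigma_1-\sigma_2={}&(\Pi'-1-\sigma_1'-\sigma_2')\,\Pi''+\sigma_2'\,(\Pi''-1)\\
&+\sigma_1'\,(\Pi''-1-\sigma_1'')+(\Pi''-1-\sigma_1''-\sigma_2'').
\end{aligned} \tag{3.3}
$$

For the first term, group the remaining terms in the expansion of $\Pi'$ by their first three indices. Since $|1+h_k|=1$, the result is bounded by the sum of $|h_k(\lambda_1)h_k(\lambda_2)h_k(\lambda_3)|$ over triples of points in $I$. Its mean is $O(\epsilon^3)$ by (3.1).

Outside $I$, Taylor's formula gives
$$
\Pi''=e^{ikT},\qquad
\sigma_1''=ikT-\tfrac12k^2Q+O(k^3Z),\qquad
\sigma_2''=\tfrac12k^2(Q-T^2)+O(k^3Z),
$$
where $Z=(1+|T|+Q)^3$. The number of points in $I$ has all moments, so Hölder's inequality gives
$$
\mathbb E\,Z|\sigma_j'|\le(\mathbb E|\sigma_j'|)^{3/4}\,(\mathbb E\,Z^4|\sigma_j'|)^{1/4}\le C\epsilon^{3j/4}\qquad(j=1,2).
$$
The mean modulus of (3.3) is therefore $O(\epsilon^3+k\epsilon^{3/2}+k^2\epsilon^{3/4}+k^3)=o(k^2)$.

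The mean of $\sigma_1$ does not depend on $\beta$. Subtracting the Poisson case leaves
$$
\mathbb E_{\beta,\rho}\Pi-\mathbb E_{0,\rho}\Pi
=\frac{\rho^2}2\iint h_k^R(x)h_k^R(y)\,w_\beta\big(\rho(x-y)\big)\,dx\,dy+o(k^2). \tag{3.4}
$$
The same bounds give $\mathbb E|\sigma_1|=O(\epsilon)$ and $\mathbb E|\sigma_2|=O(k^{3/2})$. Hence
$$
\widehat P_{\beta,\rho}(k)=1+O(\epsilon),\qquad
\widehat P_{\beta,\rho}(k)-\widehat P_{0,\rho}(k)=O(k^{3/2}). \tag{3.5}
$$
All these estimates are uniform in $R$ and locally uniform in $\rho$.

To avoid needing finer information on $w_\beta$, we average over the density. For real $\vartheta\in C_c^\infty(0,\infty)$, put
$$
W_\beta(s)=\int\vartheta(\rho)\rho^2w_\beta(\rho s)\,d\rho .
$$
This function is even and smooth away from $0$, and $W_0=0$. For $\beta>0$ and $s>0$, the identity $V''=2w_\beta$ gives
$$
s^jW_\beta^{(j)}(s)=\int\vartheta_j(\rho)\,w_\beta(\rho s)\,d\rho
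=\frac1{2s^2}\int\vartheta_j''(\rho)\,V(\rho s)\,d\rho,
\qquad \vartheta_j=(-\partial_\rho)^j(\rho^{j+2}\vartheta).
$$
By (3.1) this is $O(s^{-2}\log s)$ at infinity. Near zero it is bounded for $j=0$, and is $O(s^\beta)$ for $j\ge1$ because $\int\vartheta_j=0$.

Thus $W_\beta$ and $W_\beta'$ are integrable. With $\gamma=\min(\beta,\frac12)$, we also have $|W_\beta^{(j)}(s)|\le C|s|^{\gamma-j}$ for $j=1,2$. Split the Fourier integral of $W_\beta'$ at $|s|=1/|\xi|$ and integrate the outer part by parts. This gives
$$
|\widehat W_\beta(\xi)|\le C(1+|\xi|)^{-1-\gamma}. \tag{3.6}
$$

Since $h_k^R\to h_k$ in $L^2$, we can now average (3.4) and let $R\to\infty$:
$$
\int\vartheta(\rho)\big(\widehat P_{\beta,\rho}-\widehat P_{0,\rho}\big)(k)\,d\rho
=\frac1{2\pi}\int_0^\infty\hat h_k(\xi)\hat h_k(-\xi)\,\widehat W_\beta(\xi)\,d\xi+o(k^2). \tag{3.7}
$$

### 3.3 The singular perturbation at small $k$

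For a regular $f$ one would replace $h_k$ by $ikf$. Real poles change this limit. We claim that $|\hat h_k|\le Ck$ and
$$
\frac{\hat h_k(\xi)}k\longrightarrow D(\xi)=
\begin{cases}
-2\pi\hat\nu_+(\xi)+i\hat u(\xi),&\xi>0,\\
-2\pi\hat\nu_-(\xi)+i\hat u(\xi),&\xi<0.
\end{cases} \tag{3.8}
$$

Put $h_\pm=e^{\pm ikf_{\nu_\pm}}-1$ and $h_u=e^{iku}-1$. Then
$$
|h_k-h_+-h_--iku|\le|h_+h_-|+k|u|\,(|h_+|+|h_-|)+|h_u-iku| .
$$
Each term on the right has integral $o(k)$.

- **First term.** As $\nu_+$ and $\nu_-$ are mutually singular, there is a continuous $0\le\zeta\le1$ with $\int\zeta\,d\nu_+<\delta$ and $\int(1-\zeta)\,d\nu_-<\delta$. Apply Cauchy–Schwarz with the weights $\zeta$ and $1-\zeta$, and then (2.3). This gives $\limsup k^{-1}\int|h_+h_-|\le C\sqrt\delta$, with $\delta$ arbitrary.
- **Second term.** For $r$, use $r\in L^2$ and $\|h_\pm\|_2\to0$. For $f_0$, use dominated convergence.
- **Third term.** After division by $k$, it is dominated by $2|u|$ on $I$ and by $u^2$ outside, and tends to zero pointwise.

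The transforms of $h_\pm$ are given by (2.3) and its complex conjugate. On each half-line, $\hat r$ is a sum of polynomials times decaying exponentials. So $\hat u$ is bounded and tends to zero at infinity. This proves the claim.

It also shows that on each half-line $D$ is the restriction of an entire function. Set
$$
A(\xi)=D(\xi)D(-\xi),\qquad \xi>0 .
$$
By (3.6) and dominated convergence, (3.7) becomes
$$
\int\vartheta(\rho)\big(\widehat P_{\beta,\rho}-\widehat P_{0,\rho}\big)(k)\,d\rho
=\frac{k^2}{2\pi}\int_0^\infty A(\xi)\,\widehat W_\beta(\xi)\,d\xi+o(k^2). \tag{3.9}
$$

When $\nu=0$, we have $A=-|\hat f|^2$, as in the usual variance formula. For $g(x)$ itself, $D$ vanishes on a half-line, so $A=0$. We now show that this is the only way for the dependence on $\beta$ to disappear.

### 3.4 Varying the density

Take $\vartheta$ with $\int\rho\,\vartheta(\rho)\,d\rho=0$. We consider two hypotheses.

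Suppose first that $P_{\beta,\rho}=P_{\beta',\rho}$ for all $\rho$, with $\beta\neq\beta'$. Put $w=w_\beta-w_{\beta'}$ and $W=W_\beta-W_{\beta'}$. Then (3.9) gives $\int_0^\infty A\widehat W=0$.

Suppose instead that $\beta>0$ and that every $P_{\beta,\rho}$ is a Cauchy law. Put $w=w_\beta$ and $W=W_\beta$. For $k>0$ we have
$$
\widehat P_{\beta,\rho}(k)=e^{kc(\rho)},\qquad \widehat P_{0,\rho}(k)=e^{\rho\psi(k)},\qquad \psi(k)=\lim_R\int h_k^R .
$$
By (3.5), these exponents are the principal logarithms for small $k$, and
$$
\widehat P_{\beta,\rho}(k)-\widehat P_{0,\rho}(k)=kc(\rho)-\rho\psi(k)+o(k^2)
$$
uniformly on the support of $\vartheta$. The left side of (3.9) is then $k\int\vartheta c+o(k^2)$. Comparing orders in $k$ gives $\int_0^\infty A\widehat W=0$ again.

Under either hypothesis we may replace $\vartheta$ by $\vartheta(\cdot/t)$. Therefore
$$
\int_0^\infty A(t\xi)\,\widehat W(\xi)\,d\xi=0\qquad\text{for all }t>0. \tag{3.10}
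$$

We can choose $\vartheta$ so that $W\not\equiv0$. Otherwise $W(1)=0$ for all admissible $\vartheta$, and $\rho^2w(\rho)$ would be a multiple of $\rho$. This is impossible, since $w$ is nonzero and bounded near the origin.

In logarithmic variables, (3.10) is a convolution equation for the bounded function $B(\tau)=A(e^\tau)$, with kernel $K(\tau)=e^{-\tau}\widehat W(e^{-\tau})$. By (3.6), $K$ decays exponentially in both directions. So $\widehat K$ is analytic in a strip and not identically zero, and its real zeros are isolated.

Wiener's theorem [14, Theorem 9.3] states that if $K\in L^1$, $B\in L^\infty$ and $K*B=0$, then $\widehat B$ is supported in the zero set of $\widehat K$. Hence, whenever $\hat\varphi\in C_c^\infty$, the function $B*\varphi$ is bounded with finite spectrum, and is a trigonometric polynomial. It tends to $A(0+)\int\varphi$ at $-\infty$, so it is constant. It follows that $A\equiv A(0+)$.

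This constant is zero. At infinity,
$$
A(\xi)=4\pi^2\hat\nu_+(\xi)\hat\nu_-(-\xi)+o(1).
$$
The mean of $A$ over $[0,L]$ therefore tends to $4\pi^2$ times the $\nu_+\otimes\nu_-$ measure of the diagonal. That measure vanishes because $\nu_+$ and $\nu_-$ have no common atom.

So $A\equiv0$, and by analyticity $D$ vanishes on a whole half-line. Say that this is $\xi<0$.

The function $\tilde u=u-c/(x+i)$ is integrable for a suitable $c$, and has the same transform as $u$ on $\xi<0$. The transform of the finite measure $2\pi\nu_--i\tilde u\,dx$ thus vanishes on a half-line. By the F. and M. Riesz theorem this measure is absolutely continuous, so $\nu_-=0$. Then $\hat u=0$ on a half-line, and $u=0$ because $u$ is real.

Hence $f=f_{\nu_+}$. The other half-line gives $f=-f_{\nu_-}$ in the same way.

In the opposite direction we can apply (2.7), where $\Lambda$ is constant because $V(L)=o(L^2)$. We have obtained:

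**Theorem 2.** *For a tame function $f$, the following are equivalent:*

1. *for some pair $0\le\beta<\beta'<\infty$, one has $P_{\beta,\rho}=P_{\beta',\rho}$ at every density $\rho>0$;*
2. *for some $0<\beta<\infty$, $P_{\beta,\rho}$ is a Cauchy law at every density, with any centre and any half-width $\geq0$;*
3. *$f=\pm f_\mu$ almost everywhere, for a finite positive singular measure $\mu$.*

*In that case every $P_{\beta,\rho}$ is the centred Cauchy law of half-width $\pi\rho\,\mu(\mathbb R)$.*

For example, take $g(x)-g(y)$ with $x\ne y$. Changing the density amounts to rescaling $x-y$. So any two values of $\beta$ are distinguished by the law of this difference at some separation.

As a second example, reverse the sign of $1/\lambda$ on $1<|\lambda|<2$. The new function is tame and has the same pole and the same tails. Its Poisson law is still exactly Cauchy. Yet for each $\beta>0$ its law fails to be Cauchy at some density. This shows that $\beta=0$ must be excluded from condition 2. It also shows that the tail argument which explains the Poisson case cannot by itself explain super-universality.

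### 3.5 The GUE case

For $\beta=2$ we can drop every assumption on the singularities. Let $f$ be any real Borel function that is given, for large $|x|$, by a convergent power series in $1/x$ without constant term. Then (2.4) holds, and the laws $P_{\beta,\rho}$ exist by Section 3.1.

Fix $k$. For $\xi>0$, Jordan's lemma turns the two tails of the integral defining $\hat h_k(\xi)$ into an integral over a fixed semicircle in the lower half-plane. For $\xi<0$ one uses the upper semicircle. So on each half-line $\hat h_k$ is the restriction of an entire function.

The sine process of density $\rho$ is determinantal. Its kernel is the projection onto a frequency interval of length $L=2\pi\rho$. Hence
$$
\mathbb E e^{ikS_R}=\det(1+\mathcal K^R),
$$
where $\mathcal K^R$ acts on $L^2[0,L]$ with kernel $\hat h^R_k(\xi-\eta)/2\pi$. Its trace is $\rho\int h^R_k$, which is the Poisson exponent.

The regularized determinant $\det_2(1+\mathcal K)=\det(1+\mathcal K)e^{-\operatorname{Tr}\mathcal K}$ extends to a continuous, holomorphic function of Hilbert–Schmidt operators [15, Chapter 9]. Letting $R\to\infty$ gives
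$$
\frac{\widehat P_{2,\rho}(k)}{\widehat P_{0,\rho}(k)}={\det}_2(1+\mathcal K_L),\qquad
\mathcal K_L(\xi,\eta)=\frac{\hat h_k(\xi-\eta)}{2\pi}. \tag{3.11}
$$
Rescaling $[0,L]$ to $[0,1]$ shows that the right side is entire in $L$. If the two laws agree on a set of densities with a finite accumulation point, it is identically $1$.

Suppose that $\hat h_k$ vanishes identically on neither half-line. Let $m_\pm$ be its orders of vanishing at $0\pm$, and put $\ell=m_++m_-$. As $L\to0$,
$$
\operatorname{Tr}\mathcal K_L^2=\frac1{2\pi^2}\int_0^L(L-\xi)\,\hat h_k(\xi)\hat h_k(-\xi)\,d\xi\sim cL^{\ell+2},\qquad c\ne0 .
$$
In the cyclic integral for $\operatorname{Tr}\mathcal K_L^n$, almost every cycle has at least one positive and one negative increment. Thus $|\operatorname{Tr}\mathcal K_L^n|\le C^nL^{\ell+n}$ for $L\le1$. It follows that
$$
\log{\det}_2(1+\mathcal K_L)=\sum_{n\ge2}\frac{(-1)^{n-1}}n\operatorname{Tr}\mathcal K_L^n\sim-\tfrac12cL^{\ell+2},
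$$
a contradiction. Therefore (2.6) holds, and Section 2.3 applies.

**Theorem 3.** *Let $f$ be a real Borel function which is analytic and zero at infinity. If $P_{2,\rho}=P_{0,\rho}$ for a set of densities with an accumulation point in $[0,\infty)$, then $f=\pm f_\mu$ almost everywhere, for a finite positive singular measure $\mu$.*

Every other such statistic therefore tells GUE from Poisson at all but a discrete set of densities.

We do not know whether the conditions on $f$ in Theorems 2 and 3 can be removed, or whether independence of $\beta$ at one fixed density is enough. We also do not know whether testing only rotation-invariant processes would add solutions to Theorem 1 when $d\ge2$.

## Appendix A. Averaging over the position

We prove (2.7). The device is that of Aizenman and Warzel [3], as presented in [5, Appendix A]: shift the configuration by a Cauchy variable and use analyticity. We add only what is needed for general measures, the cutoff and the transverse variable.

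Write points as $(t,y)$, and put
$$
\mu_y^R(dx)=\chi_R(x,y)\,\mu_y(dx),\qquad
q(t,x,y)=\frac{\chi(t,y)-\chi(x,y)}{x-t}.
$$
The function $q$ is bounded and has bounded derivatives. Almost everywhere,
$$
\chi_Rf(t,y)=f_{\mu_y^R}(t)+r_R(t,y),\qquad
r_R(t,y)=\frac1R\int q\Big(\frac tR,\frac xR,\frac yR\Big)\mu_y(dx).
$$
Both terms vanish for $|y|>R$, and $|\partial_tr_R|\le C\alpha(y)/R^2$.

Let $\tau=\delta R\,\mathsf C$, where $\mathsf C$ is a standard Cauchy variable independent of $X$. Then $X+\tau e$ has the same law as $X$. Consider the finite sum
$$
\widetilde S(\tau)=\sum_{(t,y)\in X,\ |t|\le2R}\big[f_{\mu_y^R}(t+\tau)+r_R(t,y)\big].
$$
Given $\tau$ with $|\tau|\le R$, the mean of $|S_R(X+\tau e)-\widetilde S(\tau)|$ is at most $C|\tau|/R$.

For $k>0$ and fixed $X$, the function $e^{ik\widetilde S}$ is bounded and holomorphic in the upper half-plane. Its average over $\tau$ is therefore its value at $i\delta R$. Hence, uniformly in $R$,
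$$
\big|\mathbb E e^{ikS_R}-\mathbb E e^{ik\widetilde S(i\delta R)}\big|\le C_k\,\mathbb E\min(1,\delta|\mathsf C|). \tag{A.1}
$$

Now
$$
\widetilde S(i\delta R)=\frac1R\sum_{(t,y)\in X,\ |t|\le2R}\int\kappa\Big(\frac tR,\frac xR,\frac yR\Big)\mu_y(dx),
\qquad
\kappa(t,x,y)=\frac{\chi(x,y)}{x-t-i\delta}+q(t,x,y).
$$
For fixed $\delta$, $\kappa$ is bounded and Lipschitz. Setting its last two arguments to zero changes the sum, in mean, by at most
$$
C_\delta\iint\min\Big(1,\frac{|x|+|y|}R\Big)\mu_y(dx)\,dy\longrightarrow0 .
$$

We apply the ergodic theorem to the stationary random measure $\sum_{(t,y)\in X}\alpha(y)\delta_t$, which has finite density $\rho a$. It gives, in probability,
$$
\widetilde S(i\delta R)\longrightarrow\Lambda\int_{-2}^2\kappa(t,0,0)\,dt=2i\Lambda\arctan(2/\delta).
$$
The term $q(t,0,0)$ drops out because it is odd.

Since $\operatorname{Im}\widetilde S(i\delta R)\ge0$, bounded convergence applies in (A.1). Letting $R\to\infty$ and then $\delta\to0$ proves (2.7) for $k>0$. Negative $k$ follows by conjugation.

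## Appendix B. Three estimates on the Coulomb gas

We justify (3.1), for which we claim no novelty. The case $\beta=0$ is immediate.

For $\beta>0$, the circular ensemble has density $Z_N^{-1}\prod_{j<l}|e^{i\theta_j}-e^{i\theta_l}|^\beta$ with respect to normalized Lebesgue measure. The points $x_j=N\theta_j/2\pi$ converge in law to $X_\beta$ [11, 13].

Let $\mathcal D(\theta)=\prod_j|e^{i\theta}-e^{i\theta_j}|$. The Dyson and Morris integrals [16] give
$$
Z_N=\frac{\Gamma(1+\beta N/2)}{\Gamma(1+\beta/2)^N},\qquad
\mathbb E_N\mathcal D^s=\prod_{j=0}^{N-1}\frac{\Gamma(1+j\beta/2)\,\Gamma(1+s+j\beta/2)}{\Gamma(1+s/2+j\beta/2)^2}=O\big(N^{s^2/(2\beta)}\big).
$$

**The upper bound.** In the variables $x_j$, the $n$-point function is at most
$$
\frac{Z_{N-n}}{Z_N}\prod_{j<l\le n}\Big(\frac{2\pi|x_j-x_l|}N\Big)^\beta\ \mathbb E_{N-n}\prod_{j\le n}\mathcal D(\theta_j)^\beta .
$$
The first factor is $O(N^{-n\beta/2})$. By Hölder's inequality and rotation invariance, the expectation is $O(N^{n^2\beta/2})$. The powers of $N$ cancel, so the first bound of (3.1) holds uniformly in $N$. Local counts then have uniformly bounded moments, and the correlation measures converge to those of $X_\beta$.

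**The lower bound.** Place two consecutive particles at angles $\pm s/2$. Their interaction with a particle at $\theta\in(s/2,2\pi-s/2)$ is $(2\cos(s/2)-2\cos\theta)^\beta$. Both this factor and the range of $\theta$ decrease with $s$. The density of a gap is therefore $\sin^\beta(s/2)$ times a nonincreasing function.

By Markov's inequality, a gap is at most $4\pi/N$ with probability at least $1/2$. By the monotonicity just shown, it is at most $2\pi\delta/N$ with probability at least $c\,\delta^{1+\beta}$. This gives the second bound.

**The variance.** Najnudel and Virág [17] proved that the number of points of the circular ensemble in an arc $J$ has variance at most $C_\beta\log(2+N|J|)$. The third bound follows in the limit.
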